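# Forgetting in DP-AdamW: Decoupled Weight Decay, Bias Correction, and the Privacy of the Final Model

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-AdamW and its bias-corrected variant DP-AdamW-BC share the privacy analysis of DP-SGD. That analysis protects all $T$ noisy gradients, although often only the final model is released. We ask whether the two final models are equally private, and show that they are not. Consider smooth convex losses on $n$ records, weight decay $\lambda$, a small learning rate $\eta$, and a sufficiently large batch size. We prove that the final model of DP-AdamW pays for only $\tilde O(1/(\eta\lambda))$ steps, however long training lasts. The dependence on $\eta$ is optimal up to logarithms. Bias correction can cancel the weight decay, and the final model of DP-AdamW-BC can then leak as much as $\Omega(\min\{T,n/\eta\})$ steps. Which behavior occurs depends on whether one scalar function is monotone. As $\beta_2\to1$, the transition takes place when the variance floor equals three times the noise variance.

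## 1. Introduction

Chooi, Cong, Li and Sun (2025) study two private versions of AdamW (Loshchilov and Hutter, 2019). DP-AdamW runs AdamW on clipped gradients with added Gaussian noise of variance $\Phi$. DP-AdamW-BC also subtracts $\Phi$ from the second-moment estimate and floors the result at $\gamma$, following Tang et al. (2024). Both post-process the noisy gradients of DP-SGD (Abadi et al., 2016). They therefore receive the same privacy guarantee, which deteriorates as $T$ grows.

Weight decay suggests that this guarantee is pessimistic for the final model. Each update is multiplied by $1-\eta\lambda$ at every later step, so its direct contribution fades within about $1/(\eta\lambda)$ steps. However, an old update also changes later gradients, and these pass through a nonlinear normalization. This feedback might restore what the decay removes. We therefore ask:

> Does decoupled weight decay make the final model forget old gradients, and does bias correction change the answer?

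The answer depends on the optimizer's *response*, its mean update under a constant gradient. If the response is increasing, all but the last $\tilde O(1/(\eta\lambda))$ steps are forgotten. If it has negative slope somewhere, a convex loss can cancel the weight decay on a whole interval, where the iterate accumulates the influence of a single record. DP-AdamW falls in the first case, and DP-AdamW-BC with a small floor falls in the second. The resulting gap in privacy is polynomial in $n$, even for one-dimensional mean estimation.

Section 2 reviews related work. Section 3 states the results, and Sections 4 and 5 discuss them and conclude. Appendices A–C contain the proofs, and Appendix D lists open questions.

## 2. Motivation and Related Work

Feldman et al. (2018) showed that hiding the iterates of noisy gradient descent can amplify privacy. Chourasia et al. (2021) and Ye and Shokri (2022) then obtained bounds that stay finite as $T\to\infty$ for strongly convex losses. Bok et al. (2024) found the exact full-batch bound, under which gradient descent with weight decay pays for about $2/(\eta\lambda)$ steps. On a bounded domain without strong convexity, Altschuler and Talwar (2022) proved that the right count is $\Theta(\min\{T,n/\eta\})$. These analyses rely on a gradient step followed by additive Gaussian noise. AdamW instead passes the noise through a bounded nonlinear filter with memory.

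Work on private adaptive methods has mostly concerned utility. Tang et al. (2024) introduced bias correction, Ganesh et al. (2025) questioned whether an unbiased second moment is the right goal, and Chooi et al. (2025) observed that the correction lowers the accuracy of DP-AdamW. Outside privacy, Dereich and Jentzen (2024) introduced the mean vector field of Adam, of which our response is a Gaussian analogue. Xie and Li (2024) and Wang and Ning (2026) studied the limits of AdamW, and Nyström (2026) studied the invariant laws of a diffusion modeled on Adam.

To our knowledge, no earlier work gives a privacy bound for DP-AdamW that is uniform in $T$, or separates the privacy of the two optimizers. From Altschuler and Talwar we take the ideas of paying only for a final window of steps and of proving lower bounds with a biased random walk. Other borrowed techniques are credited where they are used.

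## 3. Algorithms and Theoretical Guarantees

### 3.1 The Algorithms and Their Response

A dataset $(x_1,\dots,x_n)$ defines $F(\theta)=\frac1n\sum_jf(\theta;x_j)$ on $\mathbb R^d$. Neighboring datasets differ in one record. Step $t$ draws an independent uniform subset $S_t$ of size $B$ and an independent $\xi_t\sim\mathcal N(0,I)$, and forms

$$\tilde g_t=\frac1B\sum_{j\in S_t}\operatorname{clip}_C\nabla f(\theta_{t-1};x_j)+\sqrt\Phi\,\xi_t,\qquad \Phi=(\sigma C/B)^2 .$$

Starting from $m_0=v_0=0$, it updates coordinatewise:

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,$$

$$\theta_t=(1-\eta\lambda)\theta_{t-1}-\eta u_t,\qquad u_t=\frac{m_t}{1-\beta_1^t}\,\psi\Big(\frac{v_t}{1-\beta_2^t}\Big),\qquad \psi(v)=\max(v-\varphi,\gamma)^{-1/2}.$$

DP-AdamW is the case $-\varphi=\gamma=\epsilon_0$, and DP-AdamW-BC is the case $\varphi=\Phi$. Only $\theta_T$ is released.

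Let $a_k=(1-\beta_1)\beta_1^k$ and $b_k=(1-\beta_2)\beta_2^k$. The **response** is the odd function

$$h(g)=\mathbb E\Big[\Big(\sum_{k\ge0}a_kX_k\Big)\,\psi\Big(\sum_{k\ge0}b_kX_k^2\Big)\Big],\qquad X_k\overset{\rm iid}\sim\mathcal N(g,\Phi).$$

We call it **increasing** if $h'>0$ on $[-C,C]$, and **reversing** if $h'(g_1)<0$ for some $g_1\in(0,C)$.

### 3.2 Privacy Guarantees

We work under the following assumptions.

**Assumption 3.1.** We have $0\le\beta_1<\sqrt{\beta_2}<1$, $\lambda,\gamma>0$, $0<\eta\le\min(1/3,1/\lambda)$, and $\|\theta_0\|_\infty\le\Theta$.

**Assumption 3.2.** Each $f(\cdot;x)$ is convex and $\Lambda$-smooth, with $\|\nabla f\|\le C$.

**Assumption 3.3.** For each dataset there is a matrix $A\succeq0$ with $\operatorname{tr}A\le\Lambda$ such that $\frac12\theta^\top A\theta-F(\theta)$ is convex.

*Remark.* The gradient bound makes clipping inactive, as in Chooi et al. For generalized linear models, clipping amounts to using another convex loss that obeys this bound (Song et al., 2021). Assumption 3.3 holds for all $L$-smooth losses with $\Lambda=Ld$. For smooth generalized linear models with bounded features, it holds with $\Lambda$ independent of $d$.

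Throughout, positive constants such as $K,c,\eta_0,B_0$ may depend on $\beta_1,\beta_2,\lambda,\varphi,\gamma,\Phi,C,\Lambda,\Theta$. They do not depend on $d,n,B,\eta,T$.

**Theorem 3.4 (cf. Theorem 3.1 of Chooi et al.).** *Under Assumptions 3.1–3.3, suppose the response is increasing. There are $\eta_0,B_0$ such that the following holds whenever $B\ge B_0$ and $\eta\ln^8(d/\eta)\le\eta_0$. For $\zeta\in[e^{-1/\eta},1)$, let*

$$\tau=7\Big\lceil\frac{10\ln(d/\eta)}{\eta\lambda}\Big\rceil\Big\lceil\frac{168\ln(d/(\eta\zeta))}{\ln(1/\eta)}\Big\rceil .$$

*If releasing $\tau$ noisy gradients at adaptively chosen parameters is $(\epsilon,\delta)$-DP, then releasing $\theta_T$ is $(\epsilon,\delta+\zeta)$-DP for every $T$.*

*Remark.* Any composition accountant for this sampling scheme may thus be stopped at step $\tau$. If $d$ and $1/\zeta$ are polynomial in $1/\eta$, then $\tau=O(\ln(1/\eta)/(\eta\lambda))$.

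The proof, in Appendix A, alternates between two couplings. Giving two runs the same *noise* brings them within distance $\tilde O(\eta)$. Giving them the same *noisy gradients* then makes their distance decay geometrically, because the weight decay lies outside the normalization. The second coupling succeeds with high probability once the distance is much smaller than $\sqrt\eta$.

### 3.3 Privacy Lower Bounds

Say that $\theta_T\in\mathbb R$ **leaks $M$ steps** if there are neighboring datasets $D_+,D_-$ with

$$\mathbb P_{D_+}(\theta_T\le\theta_0)\le3e^{-cM/n^2},\qquad \mathbb P_{D_-}(\theta_T\ge\theta_0)\le3e^{-cM/n^2}.$$

Any $(\epsilon,\delta)$-DP guarantee with $\delta\le1/2$ then has $\epsilon\ge cM/n^2-\ln12$. For $M\gg n^2$, this is the order of $\epsilon$ for releasing $M$ full-batch noisy gradients.

**Theorem 3.5.** *Let $d=1$. In each case below there is an initialization such that the claim holds for all $n\ge B\ge1$ and all $\eta$ allowed by Assumption 3.1. The constant $c$ may depend on the loss.*

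*(a) If the response is reversing, there is a fixed loss satisfying Assumptions 3.2 and 3.3 on which $\theta_T$ leaks $\min\{T,n/\eta\}$ steps, for every $T$.*

*(b) If the response is reversing at $g_1$ and $L\ge\lambda/|h'(g_1)|$, then on the squared loss $\frac L2(\theta-x)^2$ with clipping, $\theta_T$ leaks $T$ steps for all $T\le c\sqrt n/\eta$.*

*(c) For any response, on the linear loss $x\theta$, $\theta_T$ leaks $T$ steps for all $T\le c/\eta$.*

*Remark.* Part (c) shows that the dependence of $\tau$ on $\eta$ is optimal up to logarithms. Part (a) gives the rate of projected DP-SGD with *no* weight decay. The proof is in Appendix B.

### 3.4 The Shape of the Response

It remains to decide which theorem applies to which optimizer.

**Theorem 3.6.** *Under Assumption 3.1, the following hold.*

*(a) The response of DP-AdamW is increasing whenever $\beta_2\ge3/4$.*

*(b) If $\beta_2\ge0.99$ and $\gamma\le\Phi/36$, the response of DP-AdamW-BC is reversing once $C/\sqrt\Phi$ exceeds a constant depending on $\beta_1,\beta_2,\gamma/\Phi$.*

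*(c) Fix $\beta_1,\gamma,\Phi$ and $C>\sqrt{3\Phi}$. For all $\beta_2$ close enough to $1$, the response of DP-AdamW-BC is increasing if $\gamma>3\Phi$, and reversing if $\gamma<3\Phi$.*

*(d) Fix $\beta_1,\gamma,\Phi,C$ and a partial correction $\varphi<\Phi$. For all $\beta_2$ close enough to $1$, the response is increasing.*

The proof is in Appendix C. Together, the three theorems separate the optimizers on a single problem.

**Corollary 3.7.** *Fix hyperparameters as in Theorem 3.6(b), and the mean estimation problem of Theorem 3.5(b). Let $B=n$, $\eta=n^{-7/4}$ and $T=\lfloor cn^{9/4}\rfloor$. As $n\to\infty$, the final model of DP-AdamW is $(O(n^{-1/8}\ln n),n^{-2})$-DP. The final model of DP-AdamW-BC requires $\epsilon=\Omega(n^{1/4})$ for every $\delta\le1/2$.*

*Proof.* The clipped gradient is the gradient of a Huber loss, so Theorem 3.4 applies with $\zeta=n^{-2}/2$ and $\tau=O(n^{7/4}\ln n)$. Releasing $\tau$ full-batch noisy gradients is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP with $\mu=2C\sqrt\tau/(n\sqrt\Phi)$ (Bun and Steinke, 2016). This gives the first claim. The second is Theorem 3.5(b). ∎

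## 4. Discussion

*First, decoupled weight decay amplifies privacy under adaptive normalization.* In the regime of Theorem 3.4, DP-AdamW forgets at the rate known for gradient descent with weight decay, up to logarithms. The algorithm needs no projection, output noise or other modification.

*Second, bias correction can turn curvature into positive feedback.* In one dimension, with exact gradients before noise, the mean drift is $-h(F'(\theta))-\lambda\theta$. Its slope is $-h'F''-\lambda$. Where $h'>0$, convexity reinforces the decay. Where $h'<0$, convexity opposes it and can cancel it. Post-processing gives the two optimizers the same upper bound on privacy loss, but they need not come equally close to that bound.

*Third, a small floor does not prevent this.* For $\beta_2$ near $1$, the floor must be at least three times the bias being removed. For comparison, the QNLI floor of Chooi et al. is below $\Phi/36$ whenever $\sigma\ge0.4$. Subtracting any fixed fraction of $\Phi$ less than one restores forgetting when $\beta_2$ is close enough to $1$.

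These results are asymptotic, and we report no experiments. We have not estimated $\eta_0$, $B_0$ or $c$ numerically. Since $\Phi$ is held fixed, the condition $B\ge B_0$ asks that privacy noise dominate sampling noise. The improvement also requires $T>\tau$, which excludes short runs with very small $\lambda$.

## 5. Conclusion

DP-AdamW and DP-AdamW-BC share a privacy accountant, but their final models can differ polynomially in privacy. On smooth convex losses with small learning rates and large batches, an increasing response limits the cost to $\tilde O(1/(\eta\lambda))$ steps. A reversing response can raise it to order $n/\eta$ steps. Full bias correction with a small floor moves AdamW from the first case to the second.

## Appendix A. Privacy Guarantees: Proofs

Dividing the losses and $C$ by $\sqrt\Phi$, and $\varphi,\gamma$ by $\Phi$, leaves the iterates unchanged. We therefore take $\Phi=1$ in all appendices. The constants $K,c$ may change from line to line.

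### A.1 The update as a function of the history

Let $\rho=\sqrt{\beta_2}$. For a real sequence $x=(x_0,x_1,\dots)$, put $m=\sum a_kx_k$, $v=\sum b_kx_k^2$ and $U(x)=m\psi(v)$. Define $U_t$ in the same way, with $m$ and $v$ divided by $1-\beta_1^t$ and $1-\beta_2^t$. Both act coordinatewise on sequences of vectors. Then $u_t=U_t(\mathbf X_t)$, where $\mathbf X_t=(\tilde g_t,\dots,\tilde g_1,0,\dots)$ is the history.

Cauchy–Schwarz and $\beta_1<\rho$ give $|m|\le K\sqrt v$. Also $b_k|x_k|\le\rho^k\sqrt v$, $\psi(v)\le K(1+v)^{-1/2}$, and $|\psi'(v)|\le K(1+v)^{-3/2}$ almost everywhere. Differentiating, as in Lemma 3.1 of Dereich and Jentzen (2024), yields

$$|U|\le K,\qquad |U(x)-U(x')|\le K\sum_k\rho^k|x_k-x_k'|,\qquad |U_t-U|\le K\rho^t. \tag{1}$$

The first two bounds also hold for $U_t$. In particular, $\|\theta_t\|_\infty\le K$ always.

Let $\bar U(y)=\mathbb EU(y+\xi)$, where $\xi$ is a standard Gaussian sequence. By (1), $|\partial_k\bar U|\le K\rho^k$. Moving one derivative onto the Gaussian density gives $|\partial_j\partial_k\bar U|\le K\rho^{\max(j,k)}$. Hence $h'(g)=\sum_k\partial_k\bar U(g,g,\dots)$ is bounded and Lipschitz.

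For a bounded random variable $Y$ with i.i.d. copies $Y_k$, set $h[Y]=\mathbb E\bar U(Y_0,Y_1,\dots)$. For a pair $(Y,Y')$ and $Y^s=sY+(1-s)Y'$,

$$h[Y]-h[Y']=\int_0^1\sum_k\mathbb E\big[\partial_k\bar U(Y_0^s,Y_1^s,\dots)(Y_k-Y_k')\big]\,ds .$$

Replacing every $Y^s_j$ by its mean turns the right side into $h(\mathbb EY)-h(\mathbb EY')$. The second-derivative bound and Hölder's inequality therefore give, for conjugate exponents $p,q$,

$$\big|h[Y]-h[Y']-h(\mathbb EY)+h(\mathbb EY')\big|\le K\max_s\|Y^s-\mathbb EY^s\|_{L^p}\,\|Y-Y'\|_{L^q}. \tag{2}$$

An *input* is a map $G$ from batches to the ball of radius $C$ in $\mathbb R^d$. Write $\|G\|_S^2=\mathbb E_S\|G(S)\|^2$, and let $\mathbf h(G)$ have coordinates $h[G_i(S)]$. By (1), $\|\mathbf h(G)-\mathbf h(G')\|\le K\|G-G'\|_S$. Let $G_\theta$ be the batch gradient at $\theta$, and let $\|y\|_A^2=y^\top Ay$.

Averaging the Hessian along a segment, after mollifying $F$ if necessary, shows that

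$$\nabla F(\theta)-\nabla F(\theta')=H(\theta-\theta')\quad\text{for some }0\preceq H\preceq A. \tag{3}$$

Jensen's inequality and cocoercivity of each $\nabla f$ then give $\|G_\theta-G_{\theta'}\|_S^2\le\Lambda\|\theta-\theta'\|_A^2$. Each coordinate of $G_\theta(S)$ has standard deviation at most $C/\sqrt B$. So (2) with $p=q=2$ implies

$$\mathbf h(G_\theta)=h(\nabla F(\theta))+e(\theta),\qquad \|e(\theta)-e(\theta')\|\le KB^{-1/2}\|\theta-\theta'\|_A. \tag{4}$$

### A.2 A martingale decomposition

We use the Poisson equation method of stochastic approximation (Benveniste et al., 1990). For a history $\mathbf x$, write $\|\mathbf x\|_\rho=\sum\rho^k\|x_k\|$ and $\langle\mathbf x\rangle=1+\sum\rho^k\|x_k\|_\infty$. With $Z_1,Z_2,\dots$ i.i.d. copies of $G(S)+\xi$, define

$$P(G,\mathbf x)=\sum_{j\ge1}\mathbb E\big[U(Z_1,\dots,Z_j,\mathbf x)-U(Z_1,\dots,Z_j,Z_{j+1},\dots)\big].$$

Given $Z_1,\dots,Z_j$, each coordinate of the $j$-th term has conditional mean at most $K\rho^j\langle\mathbf x\rangle$ in absolute value. Replacing $G$ by $G'$ changes the law of the $i$-th coordinates of $Z_1,\dots,Z_j$ by at most $j\,\mathbb E|G_i-G'_i|$ in total variation. The effect of changing $\mathbf x$ or the later $Z_k$ is bounded by (1). Summing over $j$,

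$$\|P(G,\mathbf x)\|_\infty\le K\langle\mathbf x\rangle,\qquad \|P(G,\mathbf x)-P(G',\mathbf x')\|\le K\|\mathbf x-\mathbf x'\|_\rho+K\langle\mathbf x\rangle\|G-G'\|_S. \tag{5}$$

Along a run, write $G_t=G_{\theta_{t-1}}$ and set

$$P_t=P(G_{t+1},\mathbf X_t),\qquad Q_t=U(\mathbf X_t)+P(G_t,\mathbf X_t)-\mathbf h(G_t)-P_{t-1}.$$

Shifting the index in the definition of $P$ shows that $Q_t$ is a martingale difference. Given the past, its $i$-th coordinate is a $K$-Lipschitz function of $\tilde g_{t,i}$, so $|Q_{t,i}|\le K(1+|\xi_{t,i}|)$. By (1) and (5),

$$u_t-\mathbf h(G_t)=Q_t+P_{t-1}-P_t+r_t,\qquad \|r_t\|\le K\sqrt d\,\rho^t+K\langle\mathbf X_t\rangle\|G_{t+1}-G_t\|_S. \tag{6}$$

### A.3 Two couplings

Assume the hypotheses of Theorem 3.4, with $\eta_0$ small and $B_0$ large. Let $\ell=\ln(d/\eta)$ and $N=\lceil10\ell/(\eta\lambda)\rceil$. Since $N\ln(1/\rho)\ge c\ell/\eta\ge23(\ell+1/\eta)$, we have

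$$\rho^N\le(\eta\zeta/d)^{23},\qquad (1-\eta\lambda/3)^N\le(\eta/d)^3. \tag{7}$$

A *state* is a pair $z=(\theta,\mathbf X)$ with $\|\theta\|_\infty\le K$. It is *good* if $\|\mathbf X\|_\rho\le\rho^{-N}$. Define

$$\operatorname{dist}(z,z')=\|\theta-\theta'\|+\eta\|\mathbf X-\mathbf X'\|_\rho .$$

The next two lemmas concern two runs on the same dataset, started from states $z_0,z'_0$ at a common time. We relabel that time as $0$. The bounds (1) and (6) remain valid.

**Lemma A.1 (same noise).** *If $z_0,z'_0$ are good and the runs share all $(S_t,\xi_t)$, then $\mathbb E\operatorname{dist}(z_{7N},z'_{7N})\le K\ell\eta$.*

*Proof.* Write $\operatorname{rms}Y=(\mathbb EY^2)^{1/2}$. Introduce a third run with zero input, history $\mathbf X^\circ_t=(\xi_t,\dots,\xi_1,0,\dots)$, and update $u_t^\circ=U(\mathbf X_t^\circ)$. Its coordinates are independent and symmetric. It satisfies (6) with $\mathbf h=0$ and $r_t=0$.

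**Step 1: the inputs move slowly.** For $t\ge N$, we have $\langle\mathbf X_t\rangle\le K+\sum_{k<t}\rho^k\|\xi_{t-k}\|_\infty$, which has $L^\ell$ norm at most $K\sqrt\ell$. For any random variable $0\le Y\le2C$, Hölder's inequality and $\eta^{-2/\ell}\le e^2$ give

$$\operatorname{rms}(\langle\mathbf X_t\rangle Y)\le K\sqrt\ell\,(\operatorname{rms}Y)^{1-2/\ell}\le K\sqrt\ell\,(\operatorname{rms}Y+\eta). \tag{8}$$

For $t\ge2N$, (1) and (7) give $\|u_t-u_t^\circ\|\le K$. Independence of the coordinates gives $\mathbb E\|u_t^\circ\|_A^2\le K\operatorname{tr}A$. Hence $\operatorname{rms}\|u_t\|_A\le K$. Unrolling the recursion for $\theta$ then gives $\operatorname{rms}\|\theta_t\|_A\le K$ for $t\ge3N$. Consequently, for $t>3N$,

$$\operatorname{rms}\|G_{t+1}-G_t\|_S\le K\eta,\qquad\operatorname{rms}\|r_t\|\le K\sqrt\ell\,\eta .$$

**Step 2: comparing accumulated noise.** For a starting time $t_1\ge4N$, define for each run

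$$\omega_t=\eta\sum_{j=t_1+1}^t(1-\eta\lambda)^{t-j}\big(u_j-\mathbf h(G_j)\big).$$

Take any two of the three runs. Suppose $\operatorname{rms}\|G_j-G_j'\|_S\le\varepsilon$ for all $j>t_1-N$, where $\varepsilon\ge\eta$. We claim that

$$\operatorname{rms}\|\omega_t-\omega_t'\|\le K\sqrt\ell\,(\sqrt\eta\,\varepsilon+\eta). \tag{9}$$

Indeed, $\operatorname{rms}\|\mathbf X_j-\mathbf X'_j\|_\rho\le K\varepsilon$ for $j\ge t_1$. By (1), (5) and (8), both $\|P_j-P_j'\|$ and $\|Q_j-Q_j'\|$ have rms at most $K\sqrt\ell\,\varepsilon$. Now substitute (6). The $Q$ terms are orthogonal and contribute $K\sqrt{\ell\eta}\,\varepsilon$. The $P$ terms contribute $K\eta\sqrt\ell\,\varepsilon$ after summation by parts. The $r$ terms contribute $K\sqrt\ell\,\eta$. This proves (9).

The same decomposition, applied to one coordinate, shows that each coordinate of $\omega_t^\circ$ has variance at most $K\eta$. Thus $\mathbb E\|\omega_t^\circ\|_A^2\le K\eta$. Taking $t_1=4N$ and $\varepsilon=K$ in (9), we obtain

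$$\operatorname{rms}\|\omega_t\|_A\le K\sqrt{\ell\eta}. \tag{10}$$

For either of the two actual runs and any choice of $t_1$, the point $y_t=\theta_t+\omega_t$ satisfies

$$y_t=(1-\eta\lambda)y_{t-1}-\eta\,\mathbf h(G_{\theta_{t-1}}). \tag{11}$$

**Step 3: both runs approach one point.** By Brouwer's theorem, there is $\theta_*$ with $\mathbf h(G_{\theta_*})+\lambda\theta_*=0$ and $\|\theta_*\|_\infty\le K$. Put $e_*=e(\theta_*)$. Extend $h$ from $[-C,C]$ to an odd function $\bar h$ with $c\le\bar h'\le K$. Let $R$ be a separable function with $\nabla R(y)=\bar h^{-1}(\lambda y+e_*)$.

Then $F+R$ is $c$-strongly convex and $K$-smooth, and its gradient vanishes at $\theta_*$. Put $\mathcal E=F+R-\min(F+R)$. The function $\sqrt{\mathcal E}$ is $K$-Lipschitz and comparable to $\|y-\theta_*\|$.

We use the Frank–Wolfe view of weight decay (Chen et al., 2024; Xie and Li, 2024). Let $s=s(y)=-(h(\nabla F(y))+e_*)/\lambda$. Since $\nabla R(s)=-\nabla F(y)$, the point $s$ minimizes $\langle\nabla F(y),\cdot\rangle+R$. By convexity,

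$$\langle\nabla\mathcal E(y),y-s\rangle\ge\langle\nabla F(y),y-s\rangle+R(y)-R(s)\ge\langle\nabla F(y),y-\theta_*\rangle+R(y)-R(\theta_*)\ge\mathcal E(y).$$

Also $\|y-s\|\le K\|y-\theta_*\|$. By smoothness,

$$\mathcal E\big(y-\eta\lambda(y-s)\big)\le(1-\eta\lambda+K\eta^2)\,\mathcal E(y).$$

By (3) and (4), the step (11) differs from this step at $y=y_{t-1}$ by at most $K\eta\|\omega_{t-1}\|_A+K\eta B^{-1/2}\|y_{t-1}-\theta_*\|$. Therefore

$$\sqrt{\mathcal E(y_t)}\le(1-\eta\lambda/3)\sqrt{\mathcal E(y_{t-1})}+K\eta\|\omega_{t-1}\|_A .$$

Since $\mathcal E(y_{4N})\le Kd$, (7) and (10) imply that both runs satisfy

$$\operatorname{rms}\|\theta_t-\theta_*\|_A\le K\sqrt{\ell\eta}\qquad(t\ge5N). \tag{12}$$

**Step 4: the runs approach each other.** Redefine $\omega$ and $y$ with $t_1=6N$. By (12), we may apply (9) to the two actual runs with $\varepsilon=K\sqrt{\ell\eta}$. This gives $\operatorname{rms}\|\omega_t-\omega'_t\|\le K\ell\eta$.

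Let $\Gamma=\operatorname{diag}h'(\nabla F(\theta_*))$, so that $cI\preceq\Gamma\preceq KI$, and let $\Delta_t=y_t-y_t'$. Expanding $h$ at $\nabla F(\theta_*)$ and using (3), (4) and (11),

$$\Delta_{t+1}=\big((1-\eta\lambda)I-\eta\Gamma H_t\big)\Delta_t+\eta\,q_t,$$

where $0\preceq H_t\preceq A$ and

$$\|q_t\|\le K\big(B^{-1/2}\|\Delta_t\|+\|\omega_t-\omega_t'\|+\|\theta_t-\theta_*\|_A^2+\|\theta_t'-\theta_*\|_A^2\big).$$

The matrix $\Gamma^{1/2}H_t\Gamma^{1/2}$ is positive semidefinite with norm at most $K$. So the linear part contracts the norm $\|\Gamma^{-1/2}\cdot\|$ by the factor $1-\eta\lambda$. Absorbing the $B^{-1/2}$ term,

$$\mathbb E\|\Gamma^{-1/2}\Delta_{t+1}\|\le(1-\eta\lambda/3)\,\mathbb E\|\Gamma^{-1/2}\Delta_t\|+K\ell\eta^2 .$$

Since $\|\Delta_{6N}\|\le K\sqrt d$, (7) gives $\mathbb E\|\theta_{7N}-\theta'_{7N}\|\le K\ell\eta$. Finally, $\|\mathbf X_{7N}-\mathbf X'_{7N}\|_\rho\le K$, because the runs share their noise and started from good states. ∎

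**Lemma A.2 (same noisy gradients).** *For any $z_0,z_0'$, there is a coupling under which $\operatorname{dist}(z_{7N},z'_{7N})\le K\eta\operatorname{dist}(z_0,z_0')$, except with probability at most $K\eta^{-1/2}\operatorname{dist}(z_0,z_0')$.*

*Proof.* Feed both states the same arbitrary sequence $\tilde g_1,\tilde g_2,\dots$. Then $\|\mathbf X_t-\mathbf X_t'\|_\rho=\rho^t\|\mathbf X_0-\mathbf X_0'\|_\rho$. By (1) and $1-\eta\lambda\ge\sqrt\rho$,

$$\operatorname{dist}(z_t,z_t')\le K(1-\eta\lambda)^t\operatorname{dist}(z_0,z_0').$$

By the chain rule, the KL divergence between the two laws of $(S_t,\tilde g_t)_{t\le7N}$ is

$$\frac12\sum_{t\le 7N}\mathbb E\|G_{\theta_{t-1}}(S_t)-G_{\theta'_{t-1}}(S_t)\|^2\le K\eta^{-1}\operatorname{dist}(z_0,z_0')^2,$$

where both trajectories in the sum are driven by the same sequence. Apply Pinsker's inequality and couple the two sequences maximally. When they agree, the claimed distance bound follows from (7). ∎

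### A.4 From distance to total variation

We show that the law of $\theta_T$ changes little under small shifts. This way of converting distance into total variation is familiar for polynomials of Gaussians (Bogachev et al., 2018).

**Lemma A.3.** *For $T\ge2$, any adaptively chosen inputs, and any $r\in\mathbb R^d$,*

$$\operatorname{TV}(\theta_T,\theta_T+r)\le K\sum_i|r_i/\eta|^{1/17}.$$

*Proof.* Condition on the first $T-1$ steps and on $S_T$. The coordinates of $\theta_T$ become independent. Each equals a constant minus $\eta\,\phi(X)$, where $X\sim\mathcal N(g,1)$ with $|g|\le C$, and

$$\phi(x)=(p+ax)\,\psi(q+bx^2).$$

Here $p$ is determined by the past, $a\in[1-\beta_1,1]$, $b\in[1-\beta_2,1]$, and $q=\beta_2v_{T-1}/(1-\beta_2^T)$. Where the floor is active, $\phi'=a/\sqrt\gamma$. Elsewhere,

$$\phi'(x)=\frac{a(q-\varphi)-pbx}{(q-\varphi+bx^2)^{3/2}}.$$

The derivative of this expression has a quadratic numerator. So for $\kappa>0$, the set $\{|\phi'|>\kappa\}$ is, up to finitely many points, a union of a bounded number of intervals on which $\phi'$ is monotone and has constant sign.

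Fix a Borel set $E$ and a real $s$. Let $\Xi(y)=\int_y^{y+s}\mathbf 1_E$, so that $|\Xi|\le|s|$, and let $\pi$ be the density of $X$. On each of these intervals, integration by parts gives

$$\Big|\int\big(\mathbf 1_E(\phi+s)-\mathbf 1_E(\phi)\big)\pi\Big|=\Big|\int(\Xi\circ\phi)'\,\frac{\pi}{\phi'}\Big|\le\frac{K|s|}\kappa,$$

because $\pi/\phi'$ has supremum and variation at most $K/\kappa$. Hence, conditionally,

$$\operatorname{TV}(\phi(X),\phi(X)+s)\le K|s|/\kappa+\mathbb P(|\phi'(X)|\le\kappa).$$

We bound the last probability after averaging over the past. For small $\kappa$, the event $|\phi'(X)|\le\kappa$ implies that the floor is inactive and that one of the following occurs.

1. The denominator of $\phi'(X)$ exceeds $\kappa^{-1/2}$. Since $\mathbb E(q+bX^2)\le K$, this has probability at most $K\kappa^{1/3}$.
2. The numerator is at most $\kappa^{1/2}$ in absolute value, and $|pb|\ge\kappa^{1/4}$. This has probability at most $\kappa^{1/4}$.
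3. We have $|X|>\kappa^{-1/8}$. This has probability at most $K\kappa^{1/4}$.
4. We have $a|q-\varphi|\le2\kappa^{1/8}$. Given the first $T-2$ steps and $S_{T-1}$, the variable $q$ is a constant plus $b'\tilde g_{T-1}^2$ with $b'\ge\beta_2(1-\beta_2)$. So this has probability at most $K\kappa^{1/16}$.

Take $\kappa=|s|^{16/17}$ with $s=-r_i/\eta$, and sum over coordinates. If some $|s|$ is not small, the claim is trivial. ∎

### A.5 Proof of Theorem 3.4

For $T\le\tau$, the claim follows by post-processing. Let $T>\tau$, and write $\tau=7NJ$. Let $\theta_T$ be the output on $D$. Let $\theta_T'$ be the output of a hybrid run that uses a neighbor $D'$ for the first $T-\tau$ steps and $D$ afterwards.

We couple the last $\tau$ steps in $J$ blocks of length $7N$, in the manner of the weak Harris theorem of Hairer et al. (2011). Let $\varrho_j$ be the value of $\min\{1,\eta^{-3/4}\operatorname{dist}\}$ after $j$ blocks.

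- If $\varrho_j<1$, use Lemma A.2. The conditional mean of $\varrho_{j+1}$ is then at most $K\eta^{1/4}\varrho_j$.
- If $\varrho_j=1$, share the noise. When both states are good, Lemma A.1 bounds this conditional mean by $K\ell\eta^{1/4}$.

In either run, $\mathbb E\|\mathbf X_t\|_\rho\le K\sqrt d$ at all times. So a state fails to be good with probability at most $K\sqrt d\,\rho^N$. Since $\eta\ell^8\le\eta_0$ gives $K\ell\eta^{1/4}\le\eta^{1/8}$,

$$\mathbb E\varrho_{j+1}\le\eta^{1/8}\,\mathbb E\varrho_j+K\sqrt d\,\rho^N.$$

By (7) and the choice of $J$, we obtain $\mathbb E\varrho_J\le2(\eta\zeta/d)^{21}$.

Let $s=(\eta\zeta/d)^{20}$, and let $Z$ be an independent standard Gaussian vector. By Lemma A.3, adding $sZ$ changes the law of $\theta_T$, and that of $\theta_T'$, by at most $Kd(s/\eta)^{1/17}\le K\eta\zeta$ in total variation. Moreover,

$$\operatorname{TV}(\theta_T+sZ,\theta_T'+sZ)\le\mathbb E\min\{1,\|\theta_T-\theta_T'\|/s\}\le\mathbb E\varrho_J/s\le2\eta\zeta .$$

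Thus $\operatorname{TV}(\theta_T,\theta'_T)\le\zeta$.

The hybrid run and the run on $D'$ have the same law at time $T-\tau$. Given the state at that time, their outputs are the same post-processing of $\tau$ adaptive noisy gradients, computed on $D$ and $D'$ respectively. So for every event $E$,

$$\mathbb P_D(\theta_T\in E)\le\mathbb P(\theta_T'\in E)+\zeta\le e^\epsilon\,\mathbb P_{D'}(\theta_T\in E)+\delta+\zeta. \qquad\blacksquare$$

## Appendix B. Privacy Lower Bounds: Proofs

Here $d=1$. We use only Sections A.1 and A.2, which make no assumption on the sign of $h'$. For a window of $M$ steps starting at time $s$, define

$$W=\max_{s<t\le s+M}\Big|\sum_{j=s+1}^t\big(u_j-\mathbf h(G_j)\big)\Big|.$$

**Lemma B.1.** *For any $c_1,K_1>0$, there is $c>0$ such that $\mathbb P(W\ge c_1M/n)\le3e^{-cM/n^2}$ whenever $M\le K_1n/\eta$.*

*Proof.* Apply (6). The $Q_j$ are conditionally centered and sub-Gaussian. So their partial sums exceed $y$ in absolute value somewhere in the window with probability at most $2e^{-y^2/(KM)}$.

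Let $Z_j=1+\sum_{k<j}\rho^k|\xi_{j-k}|$. Since $\|G_{j+1}-G_j\|_S\le K\eta$, the remaining terms total at most $K(\max_jZ_j+\eta\sum_jZ_j)$, with $s\le j\le s+M$. This is a $K\sqrt M$-Lipschitz function of the Gaussian noise, with mean at most $K(\sqrt M+\eta M)$. By Gaussian concentration,

$$\mathbb P\big(W\ge K(\sqrt M+\eta M)+y\big)\le3e^{-y^2/(KM)}.$$

If $M\ge K_2n^2$, then $\sqrt M\le M/(n\sqrt{K_2})$ and $\eta\le K_1/(K_2n)$. For large $K_2$, we may thus take $y=c_1M/(2n)$. If $M<K_2n^2$, the claim is trivial for $c\le1/K_2$. ∎

**Proof of Theorem 3.5.** In each construction, $n-1$ records have a common gradient $g(\theta)$. The remaining record has gradient $g(\theta)\pm\alpha$ under $D_\pm$, where $\alpha>0$ is a small constant. Apply (2) with $(p,q)=(\infty,1)$, taking $Y$ to be the batch gradient and $Y'=g(\theta)$. The drift $b_\pm(\theta)=-\mathbf h(G_\theta)-\lambda\theta$ then satisfies

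$$b_\pm(\theta)=-h(g(\theta))-\lambda\theta\mp\frac\alpha n\,h'(g(\theta))+O(\alpha^2/n). \tag{13}$$

The iterates obey $\theta_t-\theta_{t-1}=\eta\,b_\pm(\theta_{t-1})-\eta(u_t-\mathbf h(G_t))$.

*(a)* Choose an interval $[g_-,g_+]\subset(0,C)$ on which $h'\le-c$. Define $\theta_0$ and $w>0$ by

$$[\theta_0-w,\theta_0+w]=[-h(g_-)/\lambda,\,-h(g_+)/\lambda].$$

On this interval, let $g(\theta)\in[g_-,g_+]$ solve $h(g(\theta))=-\lambda\theta$. Extend $g$ by constants outside it. Because $h$ is decreasing on $[g_-,g_+]$, the function $g$ is nondecreasing and Lipschitz. So for small $\alpha$, the loss

$$f(\theta;x)=\int_0^\theta g+x\theta,\qquad |x|\le\alpha,$$

satisfies Assumptions 3.2 and 3.3. Take $D_\pm=(\pm\alpha,0,\dots,0)$.

The term $-h(g(\theta))-\lambda\theta$ vanishes on the interval and is positive to its left. By (13), there is $c_2>0$ with $b_+(\theta)\ge c_2/n$ for all $\theta\le\theta_0+w$.

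Let $K_3>0$ bound $|\theta_t-\theta_0|$ for all $t$. Put

$$M_*=\lceil2K_3n/(c_2\eta)\rceil,\qquad M=\min(T,M_*),\qquad s=T-M.$$

Choose a constant $c_1\le c_2/2$ with $2\eta c_1M_*/n\le w/2$. We may assume that $\eta|b_+(\theta_t)|<w/2$ always. Otherwise $\eta\ge c$, so $\min\{T,n/\eta\}/n^2$ is bounded and the claim is trivial. On the event $W<c_1M/n$, there are two cases.

- If $\theta_t\le\theta_0+w$ for all $s\le t<T$, then $\theta_T>\theta_s+\eta c_2M/(2n)\ge\theta_0$. The last inequality holds because either $s=0$ or $M=M_*$.
- Otherwise, let $t<T$ be the last time with $\theta_t>\theta_0+w$. All later drifts are positive, so $\theta_T\ge\theta_t+\eta b_+(\theta_t)-2\eta W>\theta_0$.

The argument for $D_-$ is symmetric, and Lemma B.1 completes the proof.

*(b)* Equation (14) below gives $h'(0)>0$. By continuity, there is $g_0\in(0,g_1]$ with $h'(g_0)=-\lambda/L$. Set $\theta_0=-h(g_0)/\lambda$. Place $n-1$ records at $\bar x=\theta_0-g_0/L$, and the last one at $\bar x\mp\alpha/L$.

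Near $\theta_0$ no gradient is clipped, and $g(\theta)=g_0+L(\theta-\theta_0)$. The function $-h(g(\theta))-\lambda\theta$ and its derivative both vanish at $\theta_0$, so it is $O((\theta-\theta_0)^2)$. Choose $\alpha$ small, and then $w=c_3/\sqrt n$ with $c_3$ small. With $c_2=\lambda\alpha/(2L)$, (13) gives

$$\pm b_\pm(\theta)\in[c_2/n,\,3c_2/n]\qquad\text{for }|\theta-\theta_0|\le w.$$

Let $T\le wn/(4c_2\eta)$, $s=0$ and $M=T$. On the event $W<c_2T/n$, induction gives $|\theta_t-\theta_0|\le4c_2\eta T/n\le w$ for all $t\le T$. Hence $\pm(\theta_T-\theta_0)\ge\eta(c_2T/n-W)>0$. Apply Lemma B.1.

*(c)* Take $g\equiv0$ and $\theta_0=0$, and exchange the names of $D_+$ and $D_-$. Since $h'(0)>0$, the drift bounds in (b) hold with $c_2=\alpha h'(0)/2$ and $w=c_3/n$. The same argument applies. ∎

## Appendix C. The Shape of the Response: Proofs

We use a classical noncentral chi-square identity. If $X\sim\mathcal N(g,1)$ and $\chi\sim\chi^2_2$ are independent, then $\mathbb E[X\phi(X^2)]=g\,\mathbb E\phi(X^2+\chi)$ for bounded measurable $\phi$. For $\phi(y)=e^{-ty}$ this is a Gaussian integral, and the general case follows from uniqueness of Laplace transforms. Applying it to each term in the numerator of $h$ gives

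$$h(g)=g\,\mathbb E\psi(V),\qquad V=\sum_kb_k(g+\xi_k)^2+b_{\mathsf k}\chi. \tag{14}$$

Here $\mathbb P(\mathsf k=k)=a_k$, and all variables are independent. Write $b=b_0=1-\beta_2$ and $s_j=\sum_kb_k^j$.

**Proof of Theorem 3.6(a).** For $t>0$, put $r_k=(1+2tb_k)^{-1}$ and

$$\alpha(t)=\sum_ka_kr_k,\qquad \Pi(t)=\prod_kr_k^{1/2},\qquad \Omega(t)=t\sum_kb_kr_k .$$

Then $\mathbb Ee^{-tV}=\alpha\Pi e^{-g^2\Omega}$ and $\Omega'=\sum b_kr_k^2$. Using $y^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-ty}dt$ in (14),

$$h(g)=\int_0^\infty w(t)\,\frac{d}{dt}\operatorname{erf}\big(g\sqrt{\Omega(t)}\big)\,dt,\qquad w=e^{-\epsilon_0t}\cdot\alpha\cdot\sqrt{\Omega/t}\cdot\frac\Pi{\Omega'} .$$

The first three factors of $w$ are decreasing. For the last factor, $r_k\ge r_0$ and $b_kr_k\le br_0$ give

$$\Big(\ln\frac\Pi{\Omega'}\Big)'=-\sum_kb_kr_k+4\,\frac{\sum_kb_k^2r_k^3}{\sum_kb_kr_k^2}\le(4b-1)r_0\le0 .$$

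So $w$ decreases from $1$ to $0$. Integration by parts gives

$$h(g)=\int_0^\infty\operatorname{erf}\big(g\sqrt{\Omega(t)}\big)\,(-w'(t))\,dt .$$

Thus $h$ is a mixture of error functions. Fatou's lemma, applied to difference quotients, gives $h'>0$ everywhere. ∎

**Proof of Theorem 3.6(b).** By (1) and bounded convergence, $h(g)\to1$ as $g\to\infty$. It therefore suffices to show that $h(1)>1$.

Take $g=1$ and $Y=V-2\ge-2$. Let $p(y)=1-\frac12y+\frac38y^2-\frac5{16}y^3$. Taylor's theorem gives $p(y)\le(1+y)^{-1/2}$ for $y>-1$. Since $p$ is decreasing, we also have $p(Y)\le p(-2)=6\le\gamma^{-1/2}$. Hence $\psi(V)\ge p(Y)$.

The variable $(1+\xi)^2$ has mean $2$, variance $6$ and third cumulant $32$. For $\beta_2\ge0.99$, we have $b/2\le s_2\le0.51b$ and $s_3\le0.34b^2$. So

$$\mathbb EY\le2b,\qquad \mathbb EY^2\ge6s_2\ge3b,\qquad \mathbb EY^3\le32s_3+36bs_2+48b^3\le30b^2 .$$

Since $b\le0.01$, it follows that $h(1)\ge1+\frac18b-\frac{75}8b^2>1$. ∎

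**Proof of Theorem 3.6(c) and (d).** Let $b\to0$. All estimates below are uniform in $g\in[0,C]$ unless a smaller range is stated. Put

$$Z=\sum_kb_k\xi_k,\qquad Y=\sum_kb_k(\xi_k^2-1)+b_{\mathsf k}\chi,$$

so that $V=1+g^2+2gZ+Y$. Since $\psi$ is Lipschitz and $V$ has no atoms, we may differentiate (14). This gives $h'(g)=\mathbb EI$, where

$$I=\begin{cases}\gamma^{-1/2},&V-\varphi<\gamma,\\[2pt] I_0:=(1-\varphi+gZ+Y)(V-\varphi)^{-3/2},&V-\varphi>\gamma.\end{cases}$$

For every fixed $p$, the variables $Z$ and $Y$ have $L^p$ norm $O(\sqrt b)$. So the event $\mathcal G=\{|Z|,|Y|\le b^{2/5}\}$ fails with probability smaller than any power of $b$. Since $|I|\le K(1+|Z|+|Y|)$ with $K$ independent of $b$, the complement of $\mathcal G$ contributes $o(b)$.

If $\varphi<1$, both branches of $I$ are bounded below by a positive constant on $\mathcal G$. This proves (d).

Now let $\varphi=1$. For $g\in[1,C]$, on $\mathcal G$,

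$$I_0=g^{-3}(gZ+Y)\Big(1-\frac{3(2gZ+Y)}{2g^2}\Big)+O(b^{6/5}).$$

We have $\mathbb EZ=\mathbb E[ZY]=0$. Up to errors of order $b^2$, we also have $\mathbb EY=2\sum a_kb_k=2b$, $\mathbb EZ^2=s_2=b/2$, and $\mathbb EY^2=b$. Therefore

$$\mathbb E[I_0\mathbf 1_{\mathcal G}]=\frac{b\,(g^2-3)}{2g^5}+o(b). \tag{15}$$

If $\gamma<3$, choose $g$ with $\max(\gamma,1)<g^2<3$. Then $I=I_0$ on $\mathcal G$, and (15) gives $h'(g)<0$.

If $\gamma>3$, choose $g_0$ with $3<g_0^2<\gamma$. For $g\le g_0$, we have $I=\gamma^{-1/2}$ on $\mathcal G$, so $h'(g)>0$. For $g_0\le g\le C$, we have $|I_0|=O(b^{2/5})<\gamma^{-1/2}$ on $\mathcal G$. Thus $I\ge I_0$ there, and (15) again gives $h'(g)>0$. Since $h'$ is even, this proves (c). ∎

## Appendix D. Future Work

Theorem 3.5(a) is only a lower bound. We do not know whether the privacy loss of DP-AdamW-BC on convex losses always saturates at order $n/\eta$ steps. The borderline case $\min h'=0$ is also not covered. For DP-AdamW, it remains open whether the logarithms in $\tau$ can be removed, and whether forgetting persists for small batches, where sampling noise competes with privacy noise.
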